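# Tractable Distributions over Logical Constraints: A Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which kinds of logical constraints can be the support of a probability distribution with tractable exact inference, when both the distribution and its representation may be chosen freely. For every finite constraint language over a finite domain, the criterion is preservation by a Mal'tsev operation. If the language has such an operation, each theory carries a canonical distribution with polynomial-time inference, even when counting its models is #P-hard. If it has none, then under the Exponential Time Hypothesis no choice of probabilities or algorithm avoids exponential time. The method also rules out tractable distributions with full support over rankings, acyclic graphs and clusterings. Without any complexity assumption, the same criterion decides whether a language has priors that are invariant under forgetting variables.

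## Introduction

Exact probabilistic reasoning has long been understood through model counting. Algorithms reduce inference to a weighted count, and hardness proofs reduce counting to inference. Both assume that the distribution has been fixed in advance.

Kisa et al. (2014) posed a problem in which it has not. One is given a logical theory and must supply a distribution whose support, or *base*, is that theory. The distribution should allow efficient inference and learning, and its parameters should have a clear meaning. Their solution, the Probabilistic Sentential Decision Diagram (PSDD), compiles the theory into a circuit that can be exponentially large even for a 2-CNF.

Is this cost due to the PSDD, or to the problem? Known lower bounds do not say. Bounds from knowledge compilation concern particular circuit formats, which other tractable models can escape. Counting hardness concerns particular probabilities, which the modeler is free to change.

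We answer the question for every finite constraint language. Tractable distributions exist exactly when the language is preserved by a *Mal'tsev operation*. The positive half constructs a distribution that plays the role of Haar measure, although no group is present. The negative half assumes the Exponential Time Hypothesis and applies to all distributions and all representations at once. The resulting class lies strictly between the languages with easy counting and those with easy satisfiability. For propositional theories, it contains only parity constraints.

We begin with two examples and then state the dichotomy. The sections that follow define the canonical distribution and treat its independences, inference and learning. We then turn to lower bounds and related work. All proofs are in the Appendix.

## Motivation

Consider first a course catalog whose only rules are prerequisites $X \Rightarrow Y$. Checking whether a partial schedule can be completed is a reachability test. One might therefore hope to give every legal schedule *some* positive probability in such a way that marginals are easy to compute. We will show that this is impossible in general.

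Consider next a plant whose devices are each *off*, *idle* or *on*. A constraint $R(X,Y,Z)$ says that an even number of the three devices are on. Counting legal states is #P-hard by the criterion of Dyer and Richerby (2013), since the matrix that counts the values of $Z$ for each pair of values of $X,Y$ is positive and has rank two. Inference under the uniform distribution is therefore intractable.

There is a cheap alternative. Visit the devices in turn, discard the values that cannot be extended to a legal state, and choose among the rest in proportion to fixed weights. With equal weights, the resulting distribution depends on the order of the visits, as Table 1 shows.

| $X,Y,Z$ | Equal weights, order $X,Y,Z$ | Equal weights, order $X,Z,Y$ | Weights $\frac14,\frac14,\frac12$, any order |
|---|---|---|---|
| off, off, off | 1/18 | 1/18 | 1/32 |
| on, on, off | 1/18 | 1/9 | 1/8 |
| on, off, on | 1/9 | 1/18 | 1/8 |

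Table 1: Probabilities of three models of $R(X,Y,Z)$.

With weight $\frac12$ for *on* and $\frac14$ for each other value, the order no longer matters. This makes inference easy, because we may visit the observed devices first and stop there. We will show that such weights exist for every theory in every Mal'tsev language.

## Languages and Evidence

**Theories.** A *language* $\Gamma$ is a finite set of relations over a finite domain $D$. A *$\Gamma$-theory* $\alpha$ is a conjunction of constraints $R(X_1,\dots,X_k)$ with $R\in\Gamma$, equalities $X=Y$, and assignments $X=a$. We consider distributions only for consistent theories. The size $|\alpha|$ is the number of variables and constraints.

A relation is *definable* if it is the set of values that some list of variables takes in the models of a $\Gamma$-theory. The *range* $A_X$ is the set of values that $X$ takes in the models of $\alpha$.

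**Operations.** An operation on $D$ *preserves* a relation if applying it coordinatewise to tuples of the relation always gives a tuple of the relation.

**Definition 1 (Mal'tsev Language)** *A language is Mal'tsev if its relations are all preserved by one ternary operation $m$ satisfying $m(a,b,b)=m(b,b,a)=a$ for all $a,b$.*

Such an $m$ preserves every definable relation. For cosets in a group, one can take $m(a,b,c)=ab^{-1}c$. For the plant, take the values that the identities force, and elsewhere return *on* or *off* as the number of *on* arguments is odd or even. It is well known that a Boolean language is Mal'tsev iff each of its relations is a conjunction of parity constraints.

**Evidence.** A variable may be observed directly, or through a sensor that the language can describe.

**Definition 2 (Evidence)** *A nonempty set $E$ is observable for $X$ if $E=\{a:(a,c)\in R\}$ for some value $c$ and some definable binary relation $R$ whose first projection is $A_X$. Evidence is a conjunction of statements $X\in E$ with $E$ observable.*

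Taking $R$ to be equality on $A_X$ gives *ordinary* evidence, a conjunction of statements $X=a$. For Boolean variables, all evidence is equivalent to ordinary evidence.

**Definition 3 (Evaluator)** *An evaluator for a distribution $\Pr$ is a Boolean circuit that reads evidence $\mathbf e$, as one bit per possible statement, and outputs $\Pr(\mathbf e)$ as a fraction.*

Any representation with polynomial-time exact inference over the rationals yields an evaluator of polynomially related size, however long the representation took to construct.

**Hypotheses.** Let SAT$(r,\Delta)$ be satisfiability for $r$-CNFs with $n$ variables and at most $\Delta n$ clauses. By the sparsification lemma (Impagliazzo, Paturi, and Zane 2001), the Exponential Time Hypothesis (ETH) says that some SAT$(3,\Delta)$ has no $O(2^{cn})$ algorithm for some $c>0$. Strong ETH says that for each $c<1$, some SAT$(r,\Delta)$ has none. The *nonuniform* versions replace time by circuit size.

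**Theorem 1 (Dichotomy)** *Let $\Gamma$ be a language.*

*(a) If $\Gamma$ is Mal'tsev, each $\Gamma$-theory $\alpha$ is the base of a distribution $\mu_\alpha$ such that $\mu_\alpha(\mathbf e)$ is computable from $\alpha$ and $\mathbf e$ in polynomial time.*

*(b) Otherwise, under ETH, no choice of distributions $\Pr_\alpha$ with base $\alpha$ makes $\Pr_\alpha(\mathbf e)$ computable in time $2^{o(|\alpha|)}$.*

*(c) In the latter case, under nonuniform ETH, there are $c>0$ and arbitrarily large $\Gamma$-theories $\alpha$ for which every evaluator of every distribution with base $\alpha$ has size at least $2^{|\alpha|^c}$.*

Parts (b) and (c) need only ordinary evidence when $D$ is Boolean or $\Gamma$ contains all unary relations. For other languages, our proof may use indirect observations.

## Chain Distributions

Fix a Mal'tsev operation $m$ and a nonempty set $S\subseteq D^n$ that it preserves. A *congruence* is an equivalence relation on $S$ preserved by $m$. The congruences form a lattice, whose bottom $0$ is equality and whose top $1$ has a single class. We write $x/\beta$ for the $\beta$-class of $x$. For $\beta\le\gamma$, we write $[\gamma:\beta]_x$ for the number of $\beta$-classes inside $x/\gamma$.

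**Definition 4 (Chain Distribution)** *Given a maximal chain of congruences $0=\gamma_0<\dots<\gamma_h=1$, let*

$$\mu_S(x)=\prod_{i=1}^h \frac{1}{[\gamma_i:\gamma_{i-1}]_x}.$$

*When $S$ is the set of models of $\alpha$, we write $\mu_\alpha$.*

To sample from $\mu_S$, start with all of $S$ and repeatedly pass to a uniformly chosen class at the next finer level. In the plant's domain, one first decides whether a device is on, and if it is not, whether it is idle. This gives the weights of Table 1.

**Theorem 2 (Canonicity)** *The distribution $\mu_S$ has base $S$ and does not depend on the chain. If $T$ is a projection of $S$ onto some coordinates, then the marginal of $\mu_S$ on them is $\mu_T$.*

In particular, the marginal of a variable $X$ is $\pi_X=\mu_{A_X}$. There are only finitely many possible ranges, so these marginals can be tabulated once for the whole language.

## Independence and Invariance

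The information shared by two congruences is their join. Under a chain distribution, this logical overlap accounts for all of their probabilistic dependence.

**Theorem 3 (Independence)** *For all congruences $\beta,\gamma$ and all $x\in S$,*

$$\mu_S\big(x/(\beta\wedge\gamma)\big)\,\mu_S\big(x/(\beta\vee\gamma)\big)=\mu_S(x/\beta)\,\mu_S(x/\gamma).$$

Call a value $a$ *feasible* for $X$ given $\mathbf e$ if $\alpha\wedge\mathbf e\wedge X{=}a$ is consistent. Theorem 3 implies that evidence affects a variable only by ruling out values.

**Theorem 4 (Local Rule)** *Let $\mathbf e$ be consistent with $\alpha$, and let $F$ be the set of feasible values of $X$. For every $a\in F$,*

$$\mu_\alpha(X{=}a\mid\mathbf e)=\pi_X(a)/\pi_X(F).$$

Each of Theorems 2 and 4 has a converse that needs no complexity assumption.

**Theorem 5 (Invariance)** *The following are equivalent.*

*(a) $\Gamma$ is Mal'tsev.*

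*(b) One can assign to every nonempty definable relation $S$ a distribution with base $S$, so that each projection of $S$ is assigned the corresponding marginal.*

*(c) Every $\Gamma$-theory is the base of a distribution in which $\Pr(X\mid\mathbf e)$, for consistent ordinary evidence $\mathbf e$, depends only on $X$ and its set of feasible values.*

Condition (b) asks for priors that do not change when auxiliary variables are introduced. The uniform distribution usually fails this test. Condition (c) asks that sampling by local masking, as in Table 1, be exact in every variable order.

## Reasoning with Chain Distributions

Theorem 4 and the chain rule give the following procedure.

**Algorithm 1: Probability of Evidence**

*Input:* theory $\alpha$ and evidence $X_1\in E_1,\dots,X_k\in E_k$

1. Set $p\leftarrow1$ and $\mathbf e\leftarrow\top$.
2. For $i=1,\dots,k$:
   - Compute the set $F$ of feasible values of $X_i$ given $\mathbf e$.
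   - If $F\cap E_i=\emptyset$, return $0$.
   - Set $p\leftarrow p\cdot\pi_{X_i}(F\cap E_i)/\pi_{X_i}(F)$, and add $X_i\in E_i$ to $\mathbf e$.
3. Return $p$.

Finding a range or a feasible set takes $|D|$ consistency tests. Each test involves only relations from a fixed finite language preserved by $m$, so it takes polynomial time (Bulatov and Dalmau 2006). This proves Theorem 1(a). No models are ever counted.

## Learning with Chain Distributions

A chain distribution can serve as the foundation of a learnable family. Take a decision tree in which each internal node $v$ tests a variable $X_v$. Let its *context* $\mathbf c_v$ be the evidence on the path to $v$. Give $v$ one child for each value $a$ feasible given $\mathbf c_v$, with parameters $\theta_{v,a}>0$ that sum to one. For a model $x$ that reaches leaf $\ell$, define

$$\Pr\nolimits_\theta(x)=\mu_\alpha(x\mid\mathbf c_\ell)\prod_{(v,a)\text{ on the path to }\ell}\theta_{v,a}.$$

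Let $\#(\mathbf c)$ count the examples in a dataset that satisfy $\mathbf c$.

**Theorem 6 (Learning)** *The distribution $\Pr_\theta$ has base $\alpha$, polynomial-time inference, and $\theta_{v,a}=\Pr_\theta(X_v{=}a\mid\mathbf c_v)$. Every distribution with base $\alpha$ arises from some tree. For a dataset of models that reaches every leaf, the unique maximum likelihood parameters are $\theta_{v,a}=\#(\mathbf c_v\wedge X_v{=}a)/\#(\mathbf c_v)$.*

Mal'tsev languages thus meet all three requirements of Kisa et al. The size of the tree is the modeler's choice, since even a single leaf enforces all the constraints.

## The Limits of Tractable Distributions

Every language that is not Mal'tsev defines a *cross*, a binary constraint

$$X\in U\ \vee\ Y\in V,$$

where $U$ and $V$ are nonempty proper subsets of the two ranges. A prerequisite is an example.

We must now extract a hard computation from a distribution about which we know only the base. A single evaluator call will not do, since consistency may be easy. However, $2^k$ calls give the probability of any $k$ clauses by inclusion–exclusion, however long the clauses are. Whatever the probabilities, the answer is positive iff the clauses are consistent with the base. Crosses let one long clause do the work of many short ones, which gives an algorithm for satisfiability that is too fast.

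The argument survives even if the distribution omits most models. Call a distribution *sound* for $\alpha$ if it gives probability zero to every non-model.

**Theorem 7 (Coverage)** *Let $\Gamma$ not be Mal'tsev, and fix $r,\Delta$ and $\varepsilon>0$. There are $\Gamma$-theories $\alpha_n$ of size $n^{O(1)}$, each with a set $Z_n$ of $2^n$ models, for which the following holds. Suppose a sound distribution is positive on a fraction $\delta>0$ of $Z_n$ and has an evaluator of size $s$. Then SAT$(r,\Delta)$ on $n$ variables has a circuit of size $2^{\varepsilon n}(s/\delta)\,n^{O(1)}$.*

**Corollary 1 (Memorization)** *Assume nonuniform Strong ETH. For each $\varepsilon>0$, the theories can be chosen so that, for infinitely many $n$, every such distribution has $s\ge\delta\,2^{(1-\varepsilon)n}$.*

Simply listing a fraction $\delta$ of $Z_n$ gives an evaluator of size $\delta2^n n^{O(1)}$. This is the device of the last experiment of Kisa et al., where the base is the disjunction of the examples. For data drawn uniformly from $Z_n$, no sound model with exact inference covers new examples much more economically than such a list.

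The method also applies to standard combinatorial spaces. Evidence here consists of pairwise comparisons for rankings, present and absent edges for graphs, and pairs declared together or apart for clusterings.

**Theorem 8 (Structured Spaces)** *Assume nonuniform ETH. Consider the rankings, the directed acyclic graphs, or the partitions on $N$ items. In each case there is $c>0$ such that, for infinitely many $N$, every evaluator of every distribution with full support has size at least $2^{cN}$.*

These bounds concern exact inference, and some such restriction is necessary. Given a Horn theory on $N$ variables, weight each model by $\lambda^{j}$, where $j$ is its number of true variables. The total weight under consistent evidence is within a factor $(1+\lambda)^N$ of the weight of the least model. For $\lambda=2^{-N}$, all marginals are therefore easy to approximate closely.

## Related Work

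Our results relate to earlier classifications of constraint languages and to lower bounds for tractable models.

Berkholz, Mengel, and Wilhelm (2024) classify the languages that compile into small decomposable circuits. Their bounds are unconditional but specific to those circuits, which cannot handle general parity constraints. Counting was classified by Creignou and Hermann (1996) for Boolean domains, and by Bulatov (2013) and Dyer and Richerby (2013) in general. Cai and Chen (2017) treat fixed complex weights. A Mal'tsev operation is necessary for easy counting (Bulatov and Dalmau 2007), but it is not sufficient. Theorem 1 shows that it becomes the exact criterion once the probabilities may be chosen. In the Boolean case the boundary is that of counting, and what is new is that no other distribution crosses it.

Broadrick et al. (2025) show that, unless FP = #P, tractable marginalization extends beyond the known arithmetic circuit models. This is why we allow arbitrary evaluators. Leland and Choi (2025) prove that it is NP-hard to find a tractable approximation of a given distribution, by embedding a hard satisfiability problem in its base. Our bounds apply to bases with easy satisfiability and need no target distribution. De Colnet and Mengel (2020) bound approximate compilation into deterministic decomposable circuits. For rankings, hardness was known for particular distributions, such as the uniform and Mallows models (Brightwell and Winkler 1991; Lu and Boutilier 2014).

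Theorem 5 bears on representation dependence (Halpern and Koller 2004) and on the bias of locally constrained decoding (Dang et al. 2026).

Several ingredients of the proofs are borrowed. Congruence chains appear in Bulatov's counting algorithm, and Theorem 2 follows the classical Jordan–Hölder argument. Lemma 2 is a finite form of a lemma of Kearnes and Tschantz (2007). The matrix argument for Theorem 5 is in the spirit of the stability of measures in Hrushovski (2012). Theorem 7 combines the conflict graph of Feige et al. (1996), decision by inclusion–exclusion (Björklund, Husfeldt, and Koivisto 2009), and covering by random shifts (Lautemann 1983).

## Conclusion

One algebraic condition decides whether the theories of a language can carry tractable distributions. When it holds, there is a canonical distribution with efficient inference, which extends to a complete family with closed-form learning. When it fails, ETH excludes every distribution and every inference algorithm. We leave two questions open: whether ordinary evidence suffices for the lower bound in every non-Boolean language, and which languages admit distributions with efficient approximate inference.

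## References

Berkholz, C.; Mengel, S.; and Wilhelm, H. 2024. A characterization of efficiently compilable constraint languages. In *STACS*. arXiv:2311.10040.

Björklund, A.; Husfeldt, T.; and Koivisto, M. 2009. Set partitioning via inclusion-exclusion. *SIAM J. Comput.* 39(2).

Brightwell, G., and Winkler, P. 1991. Counting linear extensions. *Order* 8.

Broadrick, O.; Agarwal, S.; Van den Broeck, G.; and Bläser, M. 2025. The limits of tractable marginalization. In *ICML*.

Bulatov, A. 2013. The complexity of the counting constraint satisfaction problem. *J. ACM* 60(5).

Bulatov, A., and Dalmau, V. 2006. A simple algorithm for Mal'tsev constraints. *SIAM J. Comput.* 36(1).

Bulatov, A., and Dalmau, V. 2007. Towards a dichotomy theorem for the counting constraint satisfaction problem. *Inf. Comput.* 205(5).

Burris, S., and Sankappanavar, H. P. 1981. *A Course in Universal Algebra*. Springer.

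Cai, J.-Y., and Chen, X. 2017. Complexity of counting CSP with complex weights. *J. ACM* 64(3).

Creignou, N., and Hermann, M. 1996. Complexity of generalized satisfiability counting problems. *Inf. Comput.* 125(1).

Dang, M.; Song, L.; Zhang, H.; Zhao, J.; Van den Broeck, G.; and Ermon, S. 2026. Mitigating bias in locally constrained decoding via tractable proposals. arXiv:2606.01926.

de Colnet, A., and Mengel, S. 2020. Lower bounds for approximate knowledge compilation. In *IJCAI*.

Dyer, M., and Richerby, D. 2013. An effective dichotomy for the counting constraint satisfaction problem. *SIAM J. Comput.* 42(3).

Feige, U.; Goldwasser, S.; Lovász, L.; Safra, S.; and Szegedy, M. 1996. Interactive proofs and the hardness of approximating cliques. *J. ACM* 43(2).

Halpern, J., and Koller, D. 2004. Representation dependence in probabilistic inference. *JAIR* 21.

Hrushovski, E. 2012. Stable group theory and approximate subgroups. *J. Amer. Math. Soc.* 25(1).

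Impagliazzo, R.; Paturi, R.; and Zane, F. 2001. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63(4).

Kearnes, K., and Tschantz, S. 2007. Automorphism groups of squares and of free algebras. *Int. J. Algebra Comput.* 17(3).

Kisa, D.; Van den Broeck, G.; Choi, A.; and Darwiche, A. 2014. Probabilistic sentential decision diagrams. In *KR*.

Lautemann, C. 1983. BPP and the polynomial hierarchy. *Inf. Process. Lett.* 17(4).

Leland, J., and Choi, Y. 2025. On the hardness of approximating distributions with tractable probabilistic models. In *NeurIPS*.

Lu, T., and Boutilier, C. 2014. Effective sampling and learning for Mallows models with pairwise-preference data. *JMLR* 15.

Schönhage, A., and Strassen, V. 1971. Schnelle Multiplikation großer Zahlen. *Computing* 7.

## Appendix: Proofs

We use two standard facts about congruences in the presence of a Mal'tsev operation (Burris and Sankappanavar 1981).

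- They *permute*: $x\,(\beta\vee\gamma)\,y$ iff $x\,\beta\,z\,\gamma\,y$ for some $z$.
- Their lattice is *modular*. Hence $\lambda\mapsto\lambda\vee\gamma$ is an order isomorphism from the interval $[\beta\wedge\gamma,\beta]$ onto $[\gamma,\beta\vee\gamma]$.

**Lemma 1** *For all $\beta,\gamma$ and $x$, we have $[\beta:\beta\wedge\gamma]_x=[\beta\vee\gamma:\gamma]_x$.*

**Proof** Send each $(\beta\wedge\gamma)$-class inside $x/\beta$ to the $\gamma$-class containing it. This is injective, since $\gamma$-related elements of $x/\beta$ are $(\beta\wedge\gamma)$-related. By permutability, every $\gamma$-class inside $x/(\beta\vee\gamma)$ meets $x/\beta$, so the map is onto. □

**Theorem 2 (Canonicity)**

**Proof** Fix $x$ and omit it from the indices. For $\beta\le\gamma$, let $w(\beta,\gamma)$ be the product of the indices along a maximal chain from $\beta$ to $\gamma$. We show that it is independent of the chain, by induction on the size of the interval. The case $\beta=\gamma$ is trivial.

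Let two chains reach $\gamma$ from $\gamma'$ and $\gamma''$. If $\gamma'=\gamma''$, induction applies. Otherwise $\gamma'\vee\gamma''=\gamma$, and by modularity $\lambda=\gamma'\wedge\gamma''$ lies immediately below both. By induction, the two products are

$$w(\beta,\lambda)[\gamma':\lambda][\gamma:\gamma']\quad\text{and}\quad w(\beta,\lambda)[\gamma'':\lambda][\gamma:\gamma''].$$

Lemma 1 gives $[\gamma':\lambda]=[\gamma:\gamma'']$ and $[\gamma'':\lambda]=[\gamma:\gamma']$, so they agree.

The sampling process shows that $\mu_S$ is a distribution with base $S$. Running it along a chain through $\beta$ gives

$$\mu_S(x/\beta)=1/w(\beta,1).\tag{1}$$

Finally, let $f:S\to T$ be a projection, and let the congruence $\eta$ be its kernel. Taking preimages matches the congruences of $T$ with those of $S$ above $\eta$, preserving order and indices. Thus $\mu_T(f(x))=1/w(\eta,1)=\mu_S(x/\eta)$. □

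**Theorem 3 (Independence)**

**Proof** Take a maximal chain $\lambda_0<\dots<\lambda_h$ from $\beta\wedge\gamma$ to $\beta$. The congruences $\lambda_i\vee\gamma$ form a maximal chain from $\gamma$ to $\beta\vee\gamma$.

The congruences $\lambda_i$ and $\lambda_{i-1}\vee\gamma$ have join $\lambda_i\vee\gamma$. By modularity, their meet is $\lambda_{i-1}\vee(\lambda_i\wedge\gamma)=\lambda_{i-1}$. Lemma 1 therefore shows that corresponding steps of the two chains have equal indices. Hence $w(\beta\wedge\gamma,\beta)=w(\gamma,\beta\vee\gamma)$. By (1), this says

$$\frac{\mu_S(x/\beta)}{\mu_S(x/(\beta\wedge\gamma))}=\frac{\mu_S(x/(\beta\vee\gamma))}{\mu_S(x/\gamma)}.\qquad\square$$

For a binary relation $R$, we call $\{a:(a,c)\in R\}$ its *column* at $c$, and define *rows* likewise.

**Theorem 4 (Local Rule)**

**Proof** Let $R$ be as in Definition 2. If it contains $(a,c)$, $(b,c)$ and $(b,d)$, applying $m$ shows that it contains $(a,d)$. Its distinct nonempty columns thus partition the range of the observed variable. The relation of sharing a column is definable, so $m$ preserves it. It follows that each evidence statement selects one class of a congruence on the models of $\alpha$. The consistent conjunction $\mathbf e$ selects one class of the meet $\beta$ of these congruences.

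Let $\eta$ be the congruence of agreeing on $X$, and let $x$ be a model satisfying $\mathbf e$ and $X{=}a$. By permutability, $x/(\beta\vee\eta)$ is the event $X\in F$. Theorems 2 and 3 give

$$\mu_\alpha(\mathbf e\wedge X{=}a)\,\pi_X(F)=\mu_\alpha(\mathbf e)\,\pi_X(a).\qquad\square$$

The converse results all rest on the next lemma.

**Lemma 2** *If $\Gamma$ is not Mal'tsev, there are sets $\emptyset\ne U\subsetneq B\subseteq D$ and $\emptyset\ne V\subsetneq C\subseteq D$ such that the cross $K=(U\times C)\cup(B\times V)$ is definable.*

**Proof** We first find a cross whose sides consist of tuples. Let $d=|D|^2$, and choose $a,b\in D^d$ so that the pairs $(a_i,b_i)$ enumerate $D^2$. The ternary operations preserving $\Gamma$ are the models of a $\Gamma$-theory with one variable for each element of $D^3$. Hence

$$R_0=\{(f(a,b,b),\,f(a,a,b)) : f\text{ preserves }\Gamma\}$$

is definable. The three coordinate projections put $(a,a)$, $(b,a)$ and $(b,b)$ in $R_0$. The pair $(a,b)$ is not in $R_0$, since the corresponding $f$ would be a Mal'tsev operation.

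Let $B$ be the least definable relation containing $a$ and $b$. Call $(R,p,q)$ a *witness* if $R\subseteq B\times D^d$ is definable, contains $(a,p)$, $(b,p)$ and $(b,q)$, and omits $(a,q)$. Restricting $R_0$ gives a witness. Choose one whose column $U$ at $q$ is as large as possible.

Let $C$ be the least definable relation containing $p$ and $q$. Restrict $R$ to $B\times C$, and let $V$ be its row at $a$. Rows and columns are definable, so:

- the column at $p$ contains $a$ and $b$, and equals $B$;
- the row at each $u\in U$ contains $p$ and $q$, and equals $C$;
- the column at each $v\in V$ contains $a$ and $b$ (as $b\in U$), and equals $B$.

Thus $R\supseteq(U\times C)\cup(B\times V)$. Suppose $R$ also contained $(u,v)$ with $u\notin U$ and $v\notin V$. Then $(R,p,v)$ would be a witness whose column at $v$ contains $U\cup\{u\}$, contradicting our choice. So $R$ is a cross, with $b\in U$, $a\notin U$, $p\in V$ and $q\notin V$.

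To pass to single values, keep $C$ and $V$ fixed and take a definable cross with $|B|$ minimal. Some coordinate $i$ is not constant on $B$. Each set $\{u\in B:u_i=t\}$ is definable and smaller than $B$. By minimality, it lies inside $U$ or is disjoint from $U$. Projecting the left side onto coordinate $i$ therefore gives a cross. Repeat on the right side. □

If $D$ is Boolean, then $|U|=|V|=1$. If $\Gamma$ contains all unary relations, we can arrange this by restricting each side to two values. In these cases the proofs below use only ordinary evidence.

**Theorem 5 (Invariance)**

**Proof** Theorems 2 and 4 show that (a) implies (b) and (c). Suppose (a) fails, and take the cross $K$ of Lemma 2.

Assume (b). Let $H$ be a Sylvester–Hadamard matrix of order $n$, a power of two. It has operator norm $\sqrt n$, and at least $n^2/2$ of its $\pm1$ entries equal $1$. Define $S\subseteq B^n\times C^n$ by imposing $K(X_i,Y_j)$ whenever $H_{ij}=-1$.

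If $H_{ij}=1$, the projection of $S$ onto $X_i,Y_j$ is $B\times C$, since all other variables can be placed in $U$ or $V$. By (b), the event $X_i\notin U\wedge Y_j\notin V$ then has a probability $\rho>0$ that does not depend on $n$, $i$ or $j$. If $H_{ij}=-1$, the event has probability zero. Let $\xi_i$ and $\zeta_j$ be the indicators of $X_i\notin U$ and $Y_j\notin V$. Then

$$\rho n^2/2\le\mathbb E[\xi^{\mathsf T}H\zeta]\le n^{3/2},$$

which fails for large $n$.

Assume (c), and apply it to a theory defining $K(X,Y)$. Let $p=\Pr(X\notin U)>0$. For $v\in V$, the feasible set of $X$ given $Y{=}v$ is $B$, as it is with no evidence. So $\Pr(X\notin U\mid Y{=}v)=p$. For $v\in C\setminus V$ this probability is zero. Hence $p=p\Pr(Y\in V)<p$, a contradiction. □

**Theorem 6 (Learning)**

**Proof** The leaf contexts partition the models, and $\Pr_\theta$ is a mixture of the distributions $\mu_\alpha(\cdot\mid\mathbf c_\ell)$ with positive weights. So its base is $\alpha$, and the probability of a context is the product of the parameters on its path. This gives the meaning of $\theta_{v,a}$.

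Inference takes two calls to Algorithm 1 per leaf. A tree that tests every variable represents any distribution with base $\alpha$, by the chain rule. Up to a constant, the log-likelihood is $\sum_v\sum_a\#(\mathbf c_v\wedge X_v{=}a)\log\theta_{v,a}$. All counts are positive, so each inner sum is uniquely maximized by the stated ratios. □

**Lemma 3** *Let $\Pr$ have an evaluator of size $s$. There is a circuit of size $2^ks\,(k+\log s)^{O(1)}$ that, given evidence $\mathbf e_0,\dots,\mathbf e_k$, decides whether $\mathbf e_0\wedge\neg\mathbf e_1\wedge\dots\wedge\neg\mathbf e_k$ has positive probability.*

**Proof** This probability equals

$$\sum_{J\subseteq\{1,\dots,k\}}(-1)^{|J|}\Pr\Big(\mathbf e_0\wedge\bigwedge_{j\in J}\mathbf e_j\Big).$$

Each conjunction is evidence, so each term needs one copy of the evaluator. Add the fractions along a balanced binary tree, without reducing them. Each of the $k$ levels handles $O(2^ks)$ bits, and integer multiplication has circuits of quasi-linear size (Schönhage and Strassen 1971). □

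**Theorem 7 (Coverage)**

**Proof** Take the cross $K$ of Lemma 2, and let $g=\lceil2\Delta/\varepsilon\rceil$. We may assume $s\le2^n$, since otherwise exhaustive search meets the bound.

*The theory.* A *piece* is a truth assignment to a nonempty set of at most $rg$ of the $n$ Boolean variables. Two pieces *conflict* if they disagree on a shared variable. There are $n^{O(1)}$ pieces.

The theory $\alpha_n$ has variables $X_w$ and $Y_w$ for each piece $w$. It imposes $K(X_w,Y_{w'})$ for each ordered pair of conflicting pieces, using fresh auxiliary variables for each copy of the definition of $K$. Every piece conflicts with another, so the ranges of $X_w$ and $Y_w$ are $B$ and $C$. The relation $K$ and its transpose show that $U$ and $V$ are observable for these variables.

For $\sigma\in\{0,1\}^n$, fix a model $z_\sigma$ in which $X_w\notin U$ and $Y_w\notin V$ when $w$ agrees with $\sigma$, while $X_w\in U$ and $Y_w\in V$ otherwise. It exists because pieces that agree with $\sigma$ do not conflict. These $2^n$ distinct models form $Z_n$.

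*The test.* Given an instance $\varphi$, split its clauses into $k\le\lceil\Delta n/g\rceil$ groups of at most $g$ clauses. Then $2k\le\varepsilon n+2$. Let $P_t$ be the set of assignments to the variables of group $t$ that satisfy the group. Define the event

$$G_\varphi=\bigwedge_{t=1}^k\Big[\neg\Big(\bigwedge_{w\in P_t}X_w\in U\Big)\wedge\neg\Big(\bigwedge_{w\in P_t}Y_w\in V\Big)\Big].$$

By Lemma 3, a circuit of size $2^{\varepsilon n}s\,n^{O(1)}$ decides from $\varphi$ whether $\Pr(G_\varphi)>0$.

Suppose $\Pr(G_\varphi)>0$. By soundness, some model satisfies $G_\varphi$. For each $t$, it supplies $w_t,w'_t\in P_t$ with $X_{w_t}\notin U$ and $Y_{w'_t}\notin V$. No $w_t$ conflicts with any $w'_{t'}$. Taking $t'=t$ gives $w_t=w'_t$. So the pieces $w_t$ are pairwise compatible, and together they satisfy $\varphi$.

Conversely, if $\sigma$ satisfies $\varphi$, then $z_\sigma$ satisfies $G_\varphi$.

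*The shifts.* Let $\Sigma=\{\sigma:\Pr(z_\sigma)>0\}$, a set of density $\delta$. Choose $\lceil n/\delta\rceil$ independent uniform vectors $\tau\in\{0,1\}^n$. For a fixed $\sigma$, the probability that no $\sigma\oplus\tau$ lies in $\Sigma$ is at most $e^{-n}$. As $2^ne^{-n}<1$, some choice works for every $\sigma$. Fix that choice.

Let $\varphi_\tau$ be $\varphi$ with the variables in the support of $\tau$ negated. It is satisfiable iff $\varphi$ is. If $\sigma$ satisfies $\varphi$, then for one of the chosen shifts, $\sigma\oplus\tau$ lies in $\Sigma$ and satisfies $\varphi_\tau$. Hence $\varphi$ is satisfiable iff $\Pr(G_{\varphi_\tau})>0$ for some chosen $\tau$. The disjunction of these tests has the required size. □

**Corollary 1 (Memorization)**

**Proof** Choose SAT$(r,\Delta)$ without circuits of size $O(2^{(1-\varepsilon/3)n})$, and apply Theorem 7 with $\varepsilon/3$. If for every large $n$ some sound distribution had $s/\delta<2^{(1-\varepsilon)n}$, we would obtain circuits of size $2^{(1-2\varepsilon/3)n}n^{O(1)}$, a contradiction. □

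**Theorem 1 (Dichotomy)**

**Proof** Algorithm 1 gives (a).

For (c), let SAT$(3,\Delta)$ lack circuits of size $O(2^{c_0n})$. Apply Theorem 7 with $\varepsilon=c_0/2$. A distribution with base $\alpha_n$ has $\delta=1$. So for infinitely many $n$, all evaluators of all such distributions have size at least $2^{c_0n/3}$. Since $n\le|\alpha_n|\le n^{O(1)}$, the claim follows.

For (b), ETH remains true for 3-CNFs in which each variable occurs boundedly often. To see this, start from a linear number of clauses, and replace the occurrences of each variable by fresh copies joined in a cycle of implications.

Given such a formula $\varphi$ and any fixed $\varepsilon>0$, build the theory of Theorem 7 using only the pieces whose variable set is that of one of the $k$ groups. Each group shares variables with $O(1)$ others, so this theory has size $O(n)$. The event $G_\varphi$ has positive probability iff $\varphi$ is satisfiable. An inference algorithm running in time $2^{o(|\alpha|)}$ would evaluate the sum in Lemma 3 in time $2^{\varepsilon n+o(n)}$. As $\varepsilon$ is arbitrary, this contradicts ETH. □

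**Theorem 8 (Structured Spaces)**

**Proof** Take $\Delta$, $c_0$ and $\varepsilon=c_0/2$ as above, and form the sets $P_1,\dots,P_k$ as in Theorem 7. A *candidate* is a pair $(t,w)$ with $w\in P_t$, and two candidates conflict if their pieces do. There are at most $k2^{3g}=O(n)$ candidates. The formula is satisfiable iff some conflict-free set contains a candidate from every group.

For each space we give evidence $\mathbf e_0$ and a literal $\ell_u$ for each candidate $u$. They are chosen so that, over all objects satisfying $\mathbf e_0$, the set $\{u:\ell_u\text{ holds}\}$ ranges over exactly the conflict-free sets.

*Rankings.* Use two items $p_u,q_u$ for each candidate. Let $\ell_u$ be $p_u\prec q_u$, and let $\mathbf e_0$ assert $q_u\prec p_v$ for every ordered conflicting pair $u,v$. If both literals of such a pair held, we would have the cycle $p_u\prec q_u\prec p_v\prec q_v\prec p_u$.

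Conversely, let $I$ be conflict-free. Rank the items in four consecutive blocks:

$$\{q_u:u\notin I\},\quad\{p_u:u\in I\},\quad\{q_u:u\in I\},\quad\{p_u:u\notin I\}.$$

This ranking satisfies $\mathbf e_0$, and it satisfies $\ell_u$ exactly for $u\in I$.

*Acyclic graphs.* Replace each comparison above by the presence of the corresponding edge. The same cycle excludes conflicts. For conflict-free $I$, the same ranking shows that the edges of $\mathbf e_0$, together with the edges $\ell_u$ for $u\in I$, form an acyclic graph.

*Partitions.* Use one item for each candidate, and one further item $h$. Let $\ell_u$ say that $u$ is with $h$, and let $\mathbf e_0$ say that conflicting candidates are apart. The candidates with $h$ are then conflict-free. Any conflict-free $I$ is realized by the block $I\cup\{h\}$ and singletons.

In each case, add unused items so that their number $N=\Theta(n)$ depends only on $n$. Let $\mathbf e_t$ assert $\neg\ell_u$ for all candidates $u$ of group $t$. Under full support, $\mathbf e_0\wedge\neg\mathbf e_1\wedge\dots\wedge\neg\mathbf e_k$ has positive probability iff the formula is satisfiable. By Lemma 3, an evaluator of size $s\le2^n$ yields a satisfiability circuit of size $2^{\varepsilon n}s\,n^{O(1)}$. Hence $s\ge2^{c_0n/3}=2^{\Omega(N)}$ for infinitely many $n$. □
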